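# Online Control for Platooning along a Highway: Tight Doubly Logarithmic Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A truck waiting at a station can leave at once or wait for a passing platoon. For one station with Bernoulli arrivals, the optimal decision follows a threshold rule. We study a one-way highway with $n$ stations, arbitrary entries and exits, and no statistical assumption on the traffic. Waiting costs are linear, vehicles do not stop after entering, and platoons have no size limit. A truck may join a passing platoon that covers its whole route. Time is divided into slots that move with the traffic, and a controller is told the events of the current slot only.

We compare the controller with an optimal schedule that knows the future. The best possible worst-case cost ratio is $\Theta((\log\log n)^2)$ for deterministic policies and $\Theta(\log\log n)$ for randomized policies. A policy of threshold type attains the deterministic bound. If stations have no information about downstream arrivals, the ratio is $\Omega(n)$.

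## 1 Introduction

Trucks that drive in a platoon share the cost of overcoming air resistance: the leader bears it and the followers save fuel. To obtain this saving, a truck usually has to wait for a partner. Platoon coordination is the problem of balancing the fuel against the delay.

On a highway, the decisions of different stations are coupled. A truck released at one station becomes a passing platoon for the stations downstream, until it exits. Routes overlap only in part, and the traffic of other carriers is hard to predict. We ask how well such a system can be controlled, and how the answer depends on the number of stations.

### 1.1 Related Work

In [1], Gomides, Kranakis, Lambadaris and Viniotis considered one station at which trucks wait for passing platoons. Both arrival processes are Bernoulli, and one truck can leave per slot. They showed that threshold policies are optimal for discounted and average costs, and they proposed batch dispatching as a further problem. Optimal rules for forming platoons among the trucks of one station appear in [2, 3].

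In [4], the authors studied a corridor of hubs. They derived threshold rules for individual hubs under independence assumptions and evaluated policies for the corridor by simulation. In [5], networks of junctions are treated by approximate dynamic programming.

The closest worst-case results concern online problems with delay. If all trucks share a destination and no platoons pass, our problem is aggregation on a chain, which has a constant competitive ratio [6]. For arbitrary routes and no passing platoons, the framework of [7] gives the ratio $O(\log n)$. With passing platoons, the future waiting cost of a truck is unknown. The problem is then a case of non-clairvoyant set cover with delay, for which [8] gives the randomized ratio $O(\log^2 n)$. The offline problem with deadlines in place of waiting costs is the rectangle stabbing problem of [9].

### 1.2 Model Novelty and Main Contributions

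We keep three features of [1]: the unit holding cost, the free ride with a passing platoon, and the charge for travelling without one. Unlike [1], we allow many stations, arbitrary routes, batch dispatching and arbitrary traffic. Our main contributions, for the model of Section 2, are as follows:

- We give a deterministic threshold policy with ratio $O((\log\log n)^2)$ and a randomized policy with ratio $O(\log\log n)$. The bounds do not depend on the link costs, the traffic volume or the horizon. To our knowledge, they are the first sublogarithmic bounds for arbitrary routes, even when no platoons pass.
- We prove matching lower bounds, which hold with equal link costs and use passing platoons. This is the main technical result. One recursive construction gives both bounds.
- We show that policies which see only upstream traffic have ratio $\Omega(n)$.

Several tools are borrowed. Dyadic rounding of intervals is used in [9], and our counters are arranged as in Fenwick's tree [10]. Our fractional policy uses the primal–dual method [11] and gives a discrete-time form of a guarantee in [8]. Its rounding adapts quasi-uniform sampling [12, 13], which was applied to online hitting set in [14]. Section 6 uses nested intervals in the manner of Fotakis [15].

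Section 2 formulates the problem. Sections 3 and 4 present the two policies, and Section 5 proves that their ratios are optimal up to constant factors. Section 6 treats control without advance notice. Section 7 concludes.

## 2 Model and Control Problem Formulation

Stations $1,\dots,n$, with $n\ge3$, lie along a one-way highway. Leading a platoon, or driving alone, from station $i$ to station $i+1$ costs $\kappa_i>0$ more than following. We place the stations on the real line from left to right, with gaps $\kappa_i$. A *route* is an interval between two distinct stations, and $|\cdot|$ denotes length.

All vehicles have the same travel times and do not stop after entering. *Slot* $t$ is the moving position that passes station 1 at time $t$. Trucks dispatched in the same slot therefore travel together wherever their routes overlap. Each slot $t=1,2,\dots$ consists of the following events, in order.

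1. Finitely many trucks arrive. Truck $r$ has an arrival slot $a_r$ and a route $I_r$, and it waits at the left end of $I_r$.
2. Platoons pass, each with a route. A platoon is *eligible* for $r$ if its route contains $I_r$. Any number of waiting trucks may join an eligible platoon at no cost.
3. The controller dispatches a set $S_t$ of the remaining trucks and holds the others.

Each link used by $S_t$ needs one leader, so the instantaneous cost is

$$
c_t=\Big|\bigcup_{r\in S_t}I_r\Big|+\#\{\text{trucks held in slot }t\}. \tag{1}
$$

For two stations, the same rules give the model of [1] with batch dispatching.

### 2.1 The Online Decision Problem

A *policy* makes the decisions of slot $t$ knowing the arrivals and platoons of slots $1,\dots,t$ on the whole highway. Physically, the vehicular network must announce each event at most one traversal time ahead. Section 6 removes this notice.

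Let $C_N=\sum_{t\le N}c_t$, and let $\mathrm{OPT}_N$ be its minimum over all schedules for the given traffic. A policy is *$\rho$-competitive* if

$$
\mathbb E\,C_N\le\rho\,\mathrm{OPT}_N\qquad\text{for every traffic sequence and every }N. \tag{2}
$$

The traffic is fixed in advance, and the expectation is over the random choices of the policy. Define $\rho_{\rm det}(n)$ as the infimum of those $\rho$ for which every highway with $n$ stations has a deterministic $\rho$-competitive policy. Define $\rho_{\rm rand}(n)$ in the same way for randomized policies.

Inequality (2) covers the cost criteria of [1], since for $0<\beta<1$,

$$
\sum_{t\le N}\beta^tc_t=(1-\beta)\sum_{t<N}\beta^tC_t+\beta^NC_N .
$$

Thus, under any traffic law that does not depend on the decisions, a $\rho$-competitive policy is within a factor $\rho$ of optimal for the finite horizon discounted, infinite horizon discounted and average costs.

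**Remark.** Two assumptions in event 2 are needed for a ratio that depends on $n$ alone.

- *Unlimited places.* Take four stations with link costs $\kappa$, and trucks from 1 to 3 and from 2 to 4. A platoon with one place covers the highway in slot 1. In slot 2, a platoon covers only the route of the truck more likely to have been taken. The optimum pays 1, and over a long horizon the policy pays at least $\kappa$ in expectation.
- *Whole routes.* Suppose that partial rides were free. Take links of costs $\kappa^2$ and $\kappa$, and one truck that uses both. A platoon covers the first link in slot 1. A platoon covering both links passes either in slot 2 or never. One of the two cases gives a ratio of at least $\kappa/2$.

## 3 Construction of a Threshold Policy

We first reduce the highway to problems on trees of logarithmic depth. We then control each tree with counters.

**Lemma 3.1.** *Some optimal schedule lets every waiting truck join the first eligible platoon.*

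*Proof.* Moving a truck to that platoon does not increase its waiting time or any union in (1). ∎

Our two policies also follow this rule. Call a pair $(r,s)$ *live* if $a_r\le s$ and no platoon eligible for $r$ passes in slots $a_r,\dots,s$. Truck $r$ can be held in slot $s$ only if $(r,s)$ is live. Liveness depends only on the traffic and is known in slot $s$. In the analysis we fix $N$ and consider only slots up to $N$.

A *cell* of *scale* $j\in\mathbb Z$ is an interval $[i2^j,(i+1)2^j)$ with $i\in\mathbb Z$. Let $D_r$ be the cell that contains the origin of $r$ and satisfies $|I_r|/2<|D_r|\le|I_r|$.

Put $L=\lceil\log_2n\rceil$. A cell of scale $gL+\ell$, with $g\in\mathbb Z$ and $1\le\ell\le L$, has *band* $g$ and *level* $\ell$. Truck $r$ belongs to the band of $D_r$.

To *clear* a cell $u$ is to dispatch all waiting trucks $r$ of its band with $D_r\subseteq u$. Their routes start in $u$ and are shorter than $2|u|$, so a clearing adds at most $3|u|$ to (1).

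The *problem of band $g$* contains only the trucks of that band. They leave with eligible platoons or through clearings. Clearing $u$ is priced at $|u|$, and holding costs are unchanged. Let $\mathrm{OPT}^g_N$ be its optimal cost.

**Lemma 3.2.** $\sum_g\mathrm{OPT}^g_N\le5\,\mathrm{OPT}_N$.

*Proof.* Take the schedule of Lemma 3.1. Consider a slot $t$ and a connected component $V$ of $\bigcup_{r\in S_t}I_r$. In each band, clear the maximal cells among the $D_r$ of that band with $r\in S_t$ and $I_r\subseteq V$. When this is done for all $t$ and $V$, no truck leaves later than before. It remains to bound the price for one $V$.

The cells cleared in one band are disjoint, and each contains a station. They lie in the interval obtained by extending $V$ to the left by $|V|$. Hence there are at most $n$ of them, with total length at most $2|V|$.

Let $g$ be the band of scale $\lfloor\log_2|V|\rfloor$. No higher band is used. Bands $g$ and $g-1$ cost at most $4|V|$ together. For $i\ge2$, a cell of band $g-i$ has length at most $|V|/(2n^{i-1})$. These bands therefore cost at most $\sum_{i\ge2}|V|/(2n^{i-2})\le|V|$. ∎

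From now until the end of Section 4, cells and trucks belong to one band $g$, unless we sum over bands.

**Lemma 3.3.** *Let $\lambda\ge1$, and let $y(r,s)\in[0,1]$ be given for the live pairs. Suppose that, for every cell $u$ and slot $t$,*

$$
\sum_{(r,s):\ D_r\subseteq u,\ a_r\le t\le s}y(r,s)\le\lambda|u|. \tag{3}
$$

*Then $\sum y(r,s)\le\lambda\,\mathrm{OPT}_N^g$.*

*Proof.* Fix an optimal solution of the band problem and a live pair $(r,s)$. Either $r$ is held in slot $s$, at cost $1\ge y(r,s)$, or some $u\supseteq D_r$ is cleared in a slot $t\in[a_r,s]$. By (3), the pairs charged to one clearing of $u$ contribute at most $\lambda|u|$. ∎

Let $K=\lfloor\log_2L\rfloor+1$. For a level $\ell$, let $\ell^-$ be the integer obtained by changing the last binary 1 of $\ell$ to 0. A cell $u$ of level $\ell$ *watches* truck $r$ if $D_r\subseteq u$ and the level of $D_r$ lies in the range $(\ell^-,\ell]$. We use two properties of these ranges.

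- **(F1)** Each truck is watched by at most $K$ cells. Indeed, the ranges have at most $K$ different lengths, and ranges of equal length are disjoint.
- **(F2)** The ranges of the positive levels among $\ell,\ell^-,(\ell^-)^-,\dots$ partition $\{1,\dots,\ell\}$ into at most $K$ parts.

**The threshold policy.** Each cell $u$ has a counter, initially zero, with threshold $|u|/K$. In slot $s$, after the platoons have passed, examine the waiting trucks one at a time.

For truck $r$, raise $y(r,s)$ continuously from zero, and raise the counters of all cells that watch $r$ at the same rate. Stop when $y(r,s)=1$ or a counter reaches its threshold. Clear every cell whose counter has reached its threshold, and reset that counter to zero. Live pairs that are not examined have $y(r,s)=0$.

**Theorem 1.** *The threshold policy, run in every band, is $5(1+3K^2)$-competitive. Hence $\rho_{\rm det}(n)=O((\log\log n)^2)$.*

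*Proof.* A truck held in slot $s$ has $y(r,s)=1$, so the holding cost is at most $\sum y$. By (F1), the counters receive at most $K\sum y$ in total. Clearing $u$ consumes $|u|/K$, so the cleared cells have total length at most $K^2\sum y$. The band thus contributes at most $(1+3K^2)\sum y$ to $C_N$.

We next verify (3) with $\lambda=1$. Fix a slot $t$ and a cell $v$. Consider the pairs $(r,s)$ such that $v$ watches $r$ and $a_r\le t\le s$. The first clearing of $v$ in slot $t$ or later removes all of these trucks that are still waiting. Their values $y(r,s)$ therefore enter the counter of $v$ with no reset in between, and sum to at most $|v|/K$.

Now fix a cell $u$ of level $\ell$. For each level $\ell'$ listed in (F2), the cells of level $\ell'$ inside $u$ partition $u$. Together they account for at most $|u|/K$. By (F2), every truck with $D_r\subseteq u$ is watched by such a cell for one of at most $K$ levels $\ell'$. This proves (3).

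Lemmas 3.3 and 3.2 complete the proof. ∎

## 4 The Randomized Control Problem

We first compute fractional clearings $x(u,t)\ge0$, initially zero. We then round them online.

In slot $s$, examine every live pair $(r,s)$ in turn, whether or not $r$ has actually left. For each of the at most $L$ cells $u\supseteq D_r$, put

$$
F_u=\sum_{t=a_r}^{s}x(u,t),
$$

and call $\sum_{u\supseteq D_r}F_u$ the *coverage* of $r$. Start with $y(r,s)=0$. While $y(r,s)$ plus the coverage is less than 1, raise $y(r,s)$ at rate 1 and each such $x(u,s)$ at rate $(F_u+1/L)/|u|$. The values $x$ and $y$ depend only on the traffic.

**Lemma 4.1.** *We have $\sum_{u,t}|u|\,x(u,t)\le2\sum y$ and $\sum y\le\ln(1+L)\,\mathrm{OPT}^g_N$.*

*Proof.* The first sum grows at rate $\sum_u(F_u+1/L)\le2$.

For the second claim, fix $u$ and $t$, and let $Y$ be the current value of $\sum_{t'\ge t}x(u,t')$. While a variable in (3) is being raised, $Y\le F_u\le1$, and $\ln(Y+1/L)$ grows at rate at least $1/|u|$. Since $Y$ starts at zero and never decreases, (3) holds with $\lambda=\ln(1+L)>1$. Apply Lemma 3.3. ∎

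**Lemma 4.2.** *There is an online randomized rule that, almost surely, holds no truck whose coverage is at least $1/2$. The expected total length of the cells it clears is at most $c_0\sum_{u,t}|u|\,x(u,t)$, where $c_0$ is an absolute constant.*

*Proof.* **The rule.** After the fractional updates of slot $s$, draw for each cell $u$ an independent Poisson process on $(0,\infty)$ with rate $x(u,s)$. Call its points *tokens* at $(u,s)$, and call their positions *heights*. Clear $u$ if one of these tokens has height at most $4^5$.

Next, as long as a waiting truck $r$ has coverage at least $1/2$, perform the following *repair*. Let $\nu_j$ count the tokens of height at most $4^j$ at pairs $(u,t)$ with $u\supseteq D_r$ and $a_r\le t\le s$. Put

$$
q_j=4^{j-1}-3^j\qquad(j\ge5).
$$

Since $r$ is still waiting, $\nu_5=0<q_5$. Almost surely, $\nu_j/4^j$ tends to the coverage, so $\nu_j\ge q_j$ for large $j$. Choose the least $j\ge5$ with $\nu_{j+1}\ge q_{j+1}$. Then $\nu_j<q_j$. Among the tokens counted by $\nu_{j+1}$, select one whose cell is smallest, and clear that cell now.

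A token at $(u,t)$ is selected at most once. Indeed, after the repair, any waiting truck with cell inside $u$ has arrived after slot $s\ge t$.

**Selection is unlikely.** Order all tokens by slot, breaking ties by independent random labels. Fix $j\ge5$. Condition on the cells, slots and order of the tokens of height at most $4^{j+1}$. Each of them is *low*, meaning of height at most $4^j$, independently with probability $1/4$.

For such a token $p$ with cell $u$, list in order the tokens of height at most $4^{j+1}$ whose cells contain $u$. Suppose that $p$ is selected with index $j$ for truck $r$ in slot $s$. Since $u$ is smallest, the tokens counted by $\nu_{j+1}$ are exactly the entries of this list with slots in $[a_r,s]$. Hence some $q_{j+1}$ consecutive entries include $p$ and contain fewer than $q_j$ low tokens.

There are at most $q_{j+1}\le4^j$ such blocks of entries. Also, $q_{j+1}/4-q_j=3^j/4$. By Hoeffding's inequality and a union bound, $p$ is selected with index $j$ with probability at most

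$$
4^j\exp\!\big(-(9/4)^j/8\big).
$$

**The cost.** The expected number of tokens at $(u,t)$ with height at most $4^{j+1}$ is $4^{j+1}x(u,t)$. The lemma follows with

$$
c_0=4^5+\sum_{j\ge5}4^{2j+1}\exp\!\big(-(9/4)^j/8\big)<\infty. \qquad ∎
$$

**Theorem 2.** $\rho_{\rm rand}(n)=O(\log\log n)$.

*Proof.* Use the rule of Lemma 4.2 in every band. A truck held in slot $s$ has coverage below $1/2$, so $y(r,s)>1/2$. By Lemmas 4.1 and 4.2, a band contributes at most $(2+6c_0)\sum y$ to $\mathbb E\,C_N$. Lemmas 4.1 and 3.2 give the ratio $5(2+6c_0)\ln(1+L)$. ∎

## 5 Characterization of the Optimal Competitive Ratio

In this section, we show that Theorems 1 and 2 are tight. All trucks will arrive in the first slot, and their routes will form a tree. The only uncertainty is which routes will receive a passing platoon. We first analyze a game that describes this uncertainty.

### 5.1 A Marking Game

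Fix an integer $b\ge2$ and a number $0<h\le1/2$. A *board* is a finite rooted tree of intervals in which each internal node is divided into $b$ equal children and all leaves have the same depth. It comes with a fixed list of its nodes, in which every node follows all its descendants.

A *player* maintains a weight $x_u\ge0$ on each node. The initial weights are arbitrary, and the player may raise them at any time. A *marker* goes through the list. At each node it sees the current weights and decides irrevocably whether to mark that node. At the end, put

$$
X=\sum_u x_u|u|,\qquad W=\sum_{v\text{ marked}}|v|,\qquad U=\Big|\bigcup_{v\text{ marked}}v\Big|.
$$

The *$R$-score* is $X+W-RU$. An *$(R,\alpha,d)$-strategy* is a deterministic strategy of the marker with two properties against every player.

- **(P1)** The $R$-score is at least $\alpha h$ times the length of the root.
- **(P2)** When a node $v$ is marked, the nodes containing $v$, including $v$, can be split into at most $d$ groups, each with current total weight less than $h$.

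In the application, a weight counts dispatches, and a marked node is a route that receives no platoon. The policy's cost will be of order at least $X+W$, and the optimum will pay about $U$.

The *double* of a board $B$ is built as follows. Take one *upper* copy of $B$. Divide each of its leaves into $b$ equal parts, and make each part the root of a scaled *lower* copy of $B$. List the lower copies one after another, grouped by upper leaf, and then list the upper copy. The double has twice as many levels as $B$.

The next lemma gives two ways to use the double. The first increases the margin $\alpha$. The second spends this margin to increase $R$.

**Lemma 5.1.** *Let $R\ge h$ and $b\ge200R/h$. Suppose that $B$ has an $(R,\alpha,d)$-strategy.*

1. *If $1/16\le\alpha\le1/2$, the double of $B$ has an $(R,\sqrt2\,\alpha,d+1)$-strategy.*
2. *If $\alpha=1/2$, the double of $B$ has an $\big(R+\sqrt{hR}/16,\ 1/16,\ d+1\big)$-strategy.*

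*Proof.* Scale the root to length 1. Put $\theta=2$ in Case 1 and $\theta=\frac18\sqrt{h/R}$ in Case 2.

**The lower copies.** For an upper leaf $w$, let $p(w)$ be the current total weight of the upper nodes containing $w$. Run the given strategy on the lower copies under $w$, one after another. Each run uses only the weights in its own copy. Stop marking under $w$ at the first of the following events.

- Just before a decision, $p(w)\ge h$. Call $w$ *blocked*.
- Just after a copy is completed, the union of the marked nodes under $w$ has length at least $\theta|w|$. Call $w$ *heavy*.

If all $b$ copies are completed and neither event occurs, call $w$ *light*. Every marked lower node satisfies (P2) with $d+1$ groups, because its upper ancestors form one additional group.

Let $\xi$ and $\zeta$ be the total lengths of the blocked and the light leaves. Let $S_{\rm low}$ be the sum of the final $R$-scores of the lower copies.

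A completed copy under $w$ scores at least $\alpha h|w|/b$, and later increases of weights only raise its score. A copy with no marks scores at least zero. At most one copy under $w$ is interrupted, and it scores at least $-R|w|/b$. Thus

$$
S_{\rm low}\ge\alpha h\zeta-R/b\ge\alpha h\zeta-h/200. \tag{4}
$$

Let $S_{\rm up}$ be the final $R$-score of the upper copy. If we mark no upper node, then

$$
S_{\rm up}=\sum_wp(w)|w|\ge h\xi. \tag{5}
$$

Write $U_{\rm up}$ and $U_{\rm low}$ for the lengths of the unions of the marked upper and lower nodes. Whatever we do in the upper copy,

$$
S_{\rm up}+S_{\rm low}=X+W-R(U_{\rm up}+U_{\rm low}). \tag{6}
$$

**Case 1: Increasing the margin.** No leaf is heavy, so $\zeta=1-\xi$. If $\xi\ge\alpha$, mark no upper node. Otherwise, run the given strategy on the upper copy. In both situations (P2) holds and $S_{\rm up}\ge h\max\{\xi,\alpha\}$.

Since $U\le U_{\rm up}+U_{\rm low}$, (4) and (6) bound the $R$-score of the double from below by

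$$
h\Big(\max\{\xi,\alpha\}+\alpha(1-\xi)-\frac1{200}\Big)\ge h\Big(2\alpha-\alpha^2-\frac1{200}\Big)\ge\sqrt2\,\alpha h .
$$

The first expression is smallest at $\xi=\alpha$. The last step uses $2\alpha-\alpha^2\ge3\alpha/2$ and $(3/2-\sqrt2)/16>1/200$.

**Case 2: Increasing the ratio.** Let $\eta=\xi+\zeta$ be the total length of the leaves that are not heavy. Call an upper node *poor* if heavy leaves fill less than half of it. We show that the marker can avoid all poor nodes and still achieve

$$
S_{\rm up}+S_{\rm low}\ge h/10-h/200. \tag{7}
$$

If $\eta\ge1/5$, mark no upper node. Then (4) and (5), with $\alpha=1/2$, give (7).

If $\eta<1/5$, add a fictitious weight $h$ to every maximal poor node. Run the given strategy on the upper copy with these increased weights. By (P2), it marks no node contained in a maximal poor node, and hence no poor node. Property (P2) also holds for the true weights, which are no larger.

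The maximal poor nodes have disjoint interiors and total length at most $2\eta$. Removing the fictitious weights therefore leaves

$$
S_{\rm up}\ge h/2-2\eta h\ge h/10 .
$$

Together with (4), this gives (7).

We now use the overlap of the upper and lower marks. Heavy leaves fill at least half of each maximal marked upper node. Lower marks fill at least a fraction $\theta$ of each heavy leaf. Consequently,

$$
U\le(1-\theta/2)\,U_{\rm up}+U_{\rm low}. \tag{8}
$$

Under each leaf $w$, the marked length was less than $\theta|w|$ when the last copy was started. Hence $U_{\rm low}\le\theta+1/b\le2\theta$.

Put $R'=R(1+\theta/2)=R+\sqrt{hR}/16$. By (8),

$$
R'U\le R(U_{\rm up}+U_{\rm low})+\frac{R\theta}{2}\,U_{\rm low}\le R(U_{\rm up}+U_{\rm low})+\frac h{64}.
$$

By (6) and (7), the $R'$-score is at least $h\big(\frac1{10}-\frac1{200}-\frac1{64}\big)>\frac h{16}$. ∎

**Lemma 5.2.** *Let $k\ge0$ be an integer, and let $b=\lceil200(1+k/40)^2\rceil$. For every $0<h\le1/2$, some board with $2^{7k}$ levels has an $\big(h(1+k/40)^2,\ 1/2,\ 7k+1\big)$-strategy.*

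*Proof.* Keep $b$ fixed and put $R_j=h(1+j/40)^2$. By induction on $j\le k$, we construct a board with $2^{7j}$ levels and an $(R_j,1/2,7j+1)$-strategy.

**Base case ($j=0$).** Take a single node of length 1, and mark it exactly when its weight is less than $h$. If it is marked, the $h$-score is at least $1-h\ge h$. Otherwise the score equals the weight, which is at least $h$.

**Inductive step (from $j$ to $j+1$).** We have

$$
R_{j+1}-R_j=\frac{\sqrt{hR_j}}{20}+\frac h{1600}\le\frac{\sqrt{hR_j}}{16}.
$$

Lowering $R$ does not lower the $R$-score. Part 2 of Lemma 5.1 therefore gives an $(R_{j+1},1/16,7j+2)$-strategy. Six applications of part 1 restore the margin $1/2$. In total, we have doubled seven times and added seven groups. ∎

### 5.2 From the Game to the Highway

**Theorem 3.** *Let $k$ and $b$ be as in Lemma 5.2, and let $n\ge b^{2^{7k}}$. There is a highway with $n$ stations and equal link costs on which every deterministic policy has competitive ratio at least*

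$$
\frac{(1+k/40)^2}{6},
$$

*and every randomized policy has competitive ratio at least*

$$
\frac{(1+k/40)^2}{6(7k+1)}.
$$

*Proof.* Put $d=7k+1$. Take $h=1/2$ for a deterministic policy and $h=1/(2d)$ for a randomized policy. Let $R=h(1+k/40)^2$. We show that the ratio is at least $R/3$.

**The highway.** Let $v_1,\dots,v_Q$ be the list of the board constructed in Lemma 5.2. Choose an integer $\Lambda\ge1+2QR/h$, and give the root the length $T=\Lambda^Q(\Lambda-1)$. Place stations at the endpoints of the leaves, so that each node is a route. Add unused stations at the same spacing to reach $n$. Neither the board nor $R/h$ depends on $h$, so one highway serves both cases.

**The traffic.** In slot 1, exactly $\Lambda^{Q-i}$ trucks with route $v_i$ arrive, for each $i$. In slot $\Lambda^i$, a platoon with route $v_i$ passes if and only if $v_i$ is not marked. There is no other traffic. The horizon is $N=\Lambda^{Q+1}-1$.

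The marks are chosen by the strategy of Lemma 5.2 against the following player. Say that the policy *buys* $u$ in a slot if $u$ is a maximal route among the trucks it dispatches in that slot. When $v_i$ is considered, $x_u$ is the expected number of purchases of $u$ before slot $\Lambda^i$. The final weights count all purchases up to slot $N$.

The weights at step $i$ depend only on the policy and on the earlier marks. We have therefore defined one fixed traffic sequence, independent of the outcomes of the policy's random choices.

**The cost of the policy.** Any two routes are nested or have disjoint interiors. The expected dispatching cost is thus exactly $X$, and $\mathbb E\,C_N\ge X$.

Let $v_i$ be marked. In the randomized case, (P2) shows that the nodes containing $v_i$ then have total weight less than $dh=1/2$. In the deterministic case the weights are integers, so every group in (P2) has weight zero. In both cases, with probability at least $1/2$, no truck with route $v_i$ has been dispatched before slot $\Lambda^i$.

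No platoon is eligible for these trucks before slot $\Lambda^{i+1}$, since the proper ancestors of $v_i$ come later in the list. On the event just described, consider the slots $\Lambda^i,\dots,\Lambda^{i+1}-1$. If the policy dispatches one of the trucks in this period, it pays at least $|v_i|$. Otherwise it pays the holding cost

$$
\Lambda^{Q-i}(\Lambda^{i+1}-\Lambda^i)=T\ge|v_i|.
$$

The periods for different $i$ are disjoint, so $\mathbb E\,C_N\ge W/2$. By (P1),

$$
3\,\mathbb E\,C_N\ge X+W\ge RU+hT/2. \tag{9}
$$

**The optimal cost.** Dispatch the trucks of all marked routes in slot 1, at cost $U$. The trucks of an unmarked route wait for their platoon, at total cost at most $\Lambda^Q$. By the choice of $\Lambda$,

$$
\mathrm{OPT}_N\le U+Q\Lambda^Q\le U+\frac{hT}{2R}.
$$

Also $\mathrm{OPT}_N>0$, because no platoon passes in slot 1. By (9), $\mathbb E\,C_N\ge(R/3)\,\mathrm{OPT}_N$. ∎

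We can now state our main result.

**Theorem 4.** *For the model of Section 2, as $n\to\infty$,*

$$
\rho_{\rm det}(n)=\Theta\big((\log\log n)^2\big)\qquad\text{and}\qquad\rho_{\rm rand}(n)=\Theta(\log\log n).
$$

*Proof.* The upper bounds are Theorems 1 and 2. For the lower bounds, take $k=\lfloor\frac18\log_2\log_2n\rfloor$. Since $b=O(k^2)$, we have $2^{7k}\log_2b\le\log_2n$ for all large $n$. Theorem 3 then gives the ratios $\Omega(k^2)$ and $\Omega(k)$. ∎

The lower bounds also hold for the long-run average cost, compared with that of a schedule that knows the future. After slot $N$, let a platoon cover the whole highway, and repeat the construction with weights that count only the new purchases. The proof applies to every repetition.

## 6 The Problem without Advance Notice

So far, the controller has known the current slot on the whole highway. We now show how much this information is worth.

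Call a policy *upstream* if the departures from station $j$ depend only on its random choices and on the traffic that enters at stations $1,\dots,j$. It may know all of that traffic, including the future. Every causal policy has this form when arrivals are not announced and each link takes longer to traverse than the horizon.

**Theorem 5.** *For every $n\ge3$, there is a highway with $n$ stations and equal link costs on which every upstream policy, deterministic or randomized, has competitive ratio at least $\lfloor n/2\rfloor/6$. This holds with a common destination and no passing platoons.*

*Proof.* Put $m=\lfloor n/2\rfloor$ and $\Lambda=2mn$. Let every link cost $\kappa=\Lambda^m$, and let $N=(n+1)\kappa$.

Start with the interval of slots $J_0=\{1,\dots,\kappa\}$. For $j=1,\dots,m$, divide $J_{j-1}$ into $\Lambda$ equal intervals and choose $J_j$ uniformly among them. In the first slot of $J_j$, exactly $\Lambda^j$ trucks arrive at station $j$, all bound for station $n$. Note that $\Lambda^j|J_j|=\kappa$.

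Dispatching every truck in the single slot of $J_m$ costs at most $(n-1)\kappa+m\kappa\le3n\kappa/2$.

Let $Z_j$ be the number of distinct slots up to $N$ in which the policy dispatches from stations $1,\dots,j$, with $Z_0=0$. Each such slot costs at least $n\kappa/2$. Let $E_j$ be the event that $Z_{j-1}\ge m$, or $Z_j>Z_{j-1}$, or the holding cost at station $j$ is at least $n\kappa$.

Condition on the random choices of the policy and on $J_1,\dots,J_{j-1}$. This fixes the slots used upstream of station $j$. Suppose that there are fewer than $m$ of them. Consider the window of $n|J_j|$ slots that begins with $J_j$. A fixed slot lies in this window for at most $n$ of the $\Lambda$ choices of $J_j$.

With probability at least $1/2$, the window therefore contains no slot used upstream. Station $j$ then either uses a new slot or holds all its trucks throughout the window, at cost $n\kappa$. Hence $\Pr(E_j)\ge1/2$.

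The cost $C_N$ is at least $n\kappa/2$ times the number of events $E_j$ that occur. This is immediate if $Z_m\ge m$. Otherwise, each such event contributes its own new slot or its own holding cost. Thus $\mathbb E\,C_N\ge mn\kappa/4$, and some choice of the intervals gives a ratio of at least $m/6$. ∎

## 7 Conclusion and Future Research

We studied the dispatching of trucks along a highway on which platoons pass unpredictably. With unlimited platoon sizes and notice of the current slot, the optimal competitive ratio has order $(\log\log n)^2$ for deterministic control and $\log\log n$ for randomized control. Thresholds, which are optimal at the single station of [1], attain the best deterministic order on the whole highway when they are applied to suitable groups of routes. Without downstream information, the worst-case ratio grows at least linearly in $n$.

The results are asymptotic. We have not optimized the constants, and the lower bounds use very large fleets and horizons.

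Several questions remain. Theorem 3 relies on passing platoons, and we do not know whether a constant ratio is possible without them. It would also be useful to determine whether known Bernoulli arrival rates allow a constant ratio. Finally, one could allow trucks to wait again at intermediate stations, which changes both the policies and the optimal schedule.
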